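# How Well Can the Oracle Weights of Conformal Time-Series Prediction Be Learned?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Xu and Xie bound the marginal coverage gap of their method, KOWCPI, through the distance from its learned weights to oracle weights. The oracle weights give the conditional law of the last of $N$ residuals, given their unordered values. We determine how small this distance can be made. We consider stationary Markov residuals of any fixed order with transition density bounded above and below, and Gaussian ARMA residuals with positive spectral density. For both classes, an explicit pairwise formula approximates the oracle weights with error $o(N^{-1/2})$, and places them at expected distance $(\kappa+o(1))/\sqrt N$ from uniform weights, with $\kappa$ explicit. Our main result is a matching lower bound: on every open subset of the Markov class, uniform weights are asymptotically minimax, including the constant. For kernel weights with compact support and vanishing bandwidth, the distance tends in both classes to its largest possible value. An example shows that conditions on mixing and pair densities alone cannot yield the formula.

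## 1 Introduction

Conformal prediction (Vovk et al., 2005) calibrates an interval by a quantile of past non-conformity scores. It is valid for exchangeable data because, given the unordered scores, each is equally likely to be the test score. These conditional probabilities also exist without exchangeability. They are the *oracle weights*, and they restore validity under any joint density (Tibshirani et al., 2019; Prinster et al., 2024).

Lee, Xu and Xie (2024), henceforth LXX, make these weights the benchmark for time series. Their method KOWCPI learns weights by kernel regression on windows of residuals. Their Proposition 4.1 bounds its marginal coverage gap by the distance between the learned and oracle weights, plus a discretization term. They regard the oracle weights as computationally out of reach and propose quantile regression as a way to estimate them. They do not evaluate the distance.

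In this paper, we evaluate it and minimize it over all ways of learning weights. Our main contributions are:

- We approximate the oracle weights, a sum over $N!$ permutations, by a formula involving only the bivariate laws of the process. The error is $O(\log^2N/N)$ for Markov chains with transition density bounded above and below, and $o(N^{-1/2})$ for Gaussian ARMA processes with positive spectral density.
- We find the exact asymptotic minimax risk of estimating the oracle weights on every open subset of the Markov class. Uniform weights attain it, although they ignore the data.
- We show that weights calibrated conditionally on an informative window stay a fixed distance from the oracle weights. For localized weights such as those of KOWCPI, the LXX bound is asymptotically at least one. This holds in both classes, and for all stationary chains with a positive continuous transition density.
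- We construct a 1-dependent, pairwise independent process whose oracle weights are a point mass with probability tending to one.

### 1.1 Literature

**Oracle weights.** The permutation formula goes back to Tibshirani et al. (2019). Prinster et al. (2024) state it for arbitrary densities and identify two obstacles: its factorial cost and the need to know the density. They use a truncated formula for feedback covariate shift. Nair and Janson (2023) and Barber and Tibshirani (2025) develop Monte Carlo versions. We know of no earlier expansion of these weights for continuous stationary series, and no lower bound for estimating them.

**Time-series conformal prediction.** Barber and Pananjady (2026) sharply bound the coverage loss of unweighted split conformal prediction under $\beta$-mixing. Their bound is $O(\log N/N)$ under geometric mixing. We borrow their device of cutting a trajectory and exchanging the pieces. They may discard observations near the cut because a quantile is stable, whereas we must handle every bounded function of the unordered sample. Jiang et al. (2026) and Zhai et al. (2026) give further coverage guarantees. Halkiewicz (2026) and He and Yang (2026) prove minimax bounds for other losses, namely coverage under drift and disagreement with oracle sets.

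**Unordered samples and efficiency.** For discrete alphabets, zero–one laws for exchangeable events describe qualitatively how little symbol counts reveal (Blackwell and Freedman, 1964; Petersen and Schmidt, 1997). Our smoothing argument extracts a conditionally independent component, as is done in Stein's method (Röllin, 2005), and uses the proof of the little Grothendieck inequality (Pisier, 2012). Our lower bound uses the perturbations by which Penev (1991) and Greenwood and Wefelmeyer (1995) prove empirical estimators efficient for Markov chains.

## 2 Problem Setup

Let $(Z_t)$ be a stationary sequence of residuals with marginal law $\mu$. In the notation of LXX, $N=n+1$, $Z_i=\tilde Y_i$, and the window is $\tilde X_i=(Z_{i-1},\dots,Z_{i-w})$. The test residual is $Z_N$. If $\mathcal P$ is the density of $(Z_1,\dots,Z_N)$, the oracle weights are

$$
W_i^*=\frac{\sum_{\sigma:\,\sigma(N)=i}\mathcal P(Z_{\sigma(1)},\dots,Z_{\sigma(N)})}{\sum_\sigma \mathcal P(Z_{\sigma(1)},\dots,Z_{\sigma(N)})}.
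$$

Thus $\sum_iW_i^*\delta_{Z_i}$ is the conditional law of $Z_N$ given the *bag* $\sum_i\delta_{Z_i}$.

A *weighting rule* $\widehat W\in\mathbb R^N$ is any function of $Z_{1-w},\dots,Z_N$, possibly randomized. It may use the time order and even the test residual. Its risk under a process law $P$ is

$$
\mathcal R(\widehat W,P)=\tfrac12\,\mathbb E_P\|\widehat W-W^*\|_1 .
$$

The bound in Proposition 4.1 of LXX equals $\mathcal R(\widehat W,P)+2\,\mathbb E\max_i\widehat W_i$, with $\widehat W_N=0$. We study the size of this bound and do not use the inequality itself. A large risk limits what the bound can certify. It does not imply undercoverage.

Write $\bar W=(1/N,\dots,1/N)$. We consider two models.

**Assumption 2.1 (Markov residuals).** Fix $w\ge1$, $\Lambda>1$ and a probability measure $\lambda$ with a Lebesgue density. The process is Markov of order $w$, and its transition density $k(y\mid x)$ with respect to $\lambda$ satisfies $\Lambda^{-1}<\inf k\le\sup k<\Lambda$.

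We denote this class by $\mathcal M$ and equip it with the supremum distance between transition densities.

**Assumption 2.2 (Gaussian residuals).** The process is Gaussian ARMA with mean zero, variance one, autocorrelations $r_j$, and strictly positive spectral density.

## 3 Method

In this section, we define the approximation to $W^*$. Unmarked norms and inner products are those of $L^2(\mu)$ or $L^2(\mu\otimes\mu)$, and "centered" means having $\mu$-mean zero. For a kernel $K$, write $K_x=K(x,\cdot)$.

Let $g_j$ be the density of $(Z_0,Z_j)$ with respect to $\mu\otimes\mu$. Define

$$
M=\sum_{j\ge1}(g_j-1),\qquad (\Sigma f)(y)=f(y)+\int\{M(y,z)+M(z,y)\}f(z)\,d\mu(z).
$$

For centered $f$, the quantity $\langle f,\Sigma f\rangle$ is the long-run variance of $f(Z_t)$. Set

$$
H_x=\Sigma^{-1}M_x,\qquad W_i^K=\frac1N\Big(1-\frac1N\sum_{t\ne i}K(Z_i,Z_t)\Big).
$$

Our approximation is $W^H$, which takes $N^2$ evaluations of $H$.

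**Lemma 3.1.** *Under either assumption, $\|g_j-1\|$ decays geometrically and $\Sigma\ge cI$ for some $c>0$. The kernel $H$ is bounded, uniformly over $\mathcal M$, under Assumption 2.1. It belongs to $L^p$ for some $p>2$ under Assumption 2.2.*

To motivate the formula, suppose that $x$ occurs last. It then has no successors, so the mean of the bag is shifted by $-M_x$ relative to an occurrence in the interior. If the bag were Gaussian with covariance $N\Sigma$, the first-order likelihood ratio for this shift would give $W^H$. The bag is not close to Gaussian in total variation, so the proof takes a different route.

## 4 Theory

The proofs of the following results are in Appendix A.

### 4.1 Marginal coverage

**Theorem 4.1 (Expansion of the oracle weights).** *Under Assumption 2.1,*

$$
\mathbb E\|W^*-W^H\|_1\le C(w,\Lambda)\,\frac{\log^2N}{N}.
$$

*Under Assumption 2.2, the left side is $O(N^{-1/2-c})$ for some $c>0$.*

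Define

$$
\kappa(P)=\frac1{\sqrt{2\pi}}\int\langle M_x,\Sigma^{-1}M_x\rangle^{1/2}\,d\mu(x).
$$

This constant vanishes exactly when $M=0$. For first-order chains and Gaussian processes, that happens only under independence.

**Corollary 4.2 (Risk of uniform weights).** *Under either assumption, $\sqrt N\,\mathcal R(\bar W,P)\to\kappa(P)$. The convergence is uniform over $\mathcal M$.*

One might hope to improve on $\bar W$ by estimating $H$. Our main result rules this out in the Markov class.

**Theorem 4.3 (Exact minimax risk).** *For every nonempty open set $\mathcal U\subset\mathcal M$,*

$$
\lim_{N\to\infty}\sqrt N\,\inf_{\widehat W}\,\sup_{P\in\mathcal U}\mathcal R(\widehat W,P)=\sup_{P\in\mathcal U}\kappa(P).
$$

*The limit is attained by $\bar W$ and by $(1/n,\dots,1/n,0)$.*

We note three points.

- The set $\mathcal U$ may be arbitrarily small. Knowing the transition density to any fixed accuracy gives no first-order advantage in worst-case risk.
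- The obstruction is statistical. The correction $W^H-\bar W$ is driven by the difference between the empirical and true marginal laws, and the sample cannot estimate its own sampling error.
- The best worst-case value of the LXX bound over all weights is $(\sup_{\mathcal U}\kappa+o(1))/\sqrt N$. When this constant is positive, no weights let that bound match the $O(\log N/N)$ guarantee known for split conformal prediction.

A single unknown parameter, the bias of the point predictor, can already force this rate. Put $m_l=\sum_{j\ge1}r_j^l$.

**Proposition 4.4 (Unknown mean).** *Let $(Z_t)$ be a known process satisfying Assumption 2.2, and let $P_a$ be the law of $(Z_t+a)$. For every $a_0>0$,*

$$
\liminf_{N\to\infty}\sqrt N\,\inf_{\widehat W}\sup_{|a|<a_0}\mathcal R(\widehat W,P_a)\ge\frac{|m_1|}{\pi\sqrt{1+2m_1}}.
$$

### 4.2 Conditional coverage

Convergence to uniform weights, without a rate, needs weaker conditions. The next result covers stationary ARCH models and continuous nonlinear autoregressions whose innovation density is positive and continuous.

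**Proposition 4.5.** *If $(Z_t)$ is a stationary Markov chain of order $w$ with a positive, jointly continuous Lebesgue transition density, then $\mathcal R(\bar W,P)\to0$.*

Let $F(\cdot\mid x)$ be the conditional CDF of $Z_i$ given $\tilde X_i=x$. Let $\widehat Q_\gamma$ be the $\gamma$-quantile of $\sum_i\widehat W_i\delta_{Z_i}$.

**Theorem 4.6 (Cost of conditional calibration).** *Suppose that Assumption 2.1, Assumption 2.2 or the hypothesis of Proposition 4.5 holds. Let $\widehat W$ be a probability vector.*

*(a) If $F(\widehat Q_\gamma\mid\tilde X_N)\to\gamma$ in probability for every $\gamma\in(0,1)$, then*

$$
\liminf_{N\to\infty}\mathcal R(\widehat W,P)\ge\mathbb E\,d_{\rm TV}\big(F(\cdot\mid\tilde X_1),\mu\big).
$$

*(b) Let $h_N\to0$. If, with probability tending to one, $\widehat W_i=0$ for all $i$ with $|\tilde X_i-\tilde X_N|>h_N$, then $\mathcal R(\widehat W,P)\to1$.*

The bound in (a) is positive whenever the window carries information about the next residual. Under the kernel and bandwidth assumptions of LXX, the KOWCPI weights have the support property in (b) whenever they are defined. The localization that LXX use for conditional coverage therefore makes their marginal bound asymptotically vacuous.

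## 5 Examples

*Gaussian residuals.* Let $\chi_l$ be the orthonormal Hermite polynomials. The proof of Lemma 3.1 gives

$$
H(x,y)=\sum_{l\ge1}\frac{m_l}{1+2m_l}\chi_l(x)\chi_l(y).\tag{1}
$$

For an AR(1) process with parameter $\rho$, the coefficients are $\rho^l/(1+\rho^l)$. The bound in Proposition 4.4 is then $|\rho|/(\pi\sqrt{1-\rho^2})$.

*Persistent signs.* Let $\lambda$ be symmetric and $k(y\mid x)=1+\rho\,\mathrm{sgn}(xy)$, with $|\rho|<1$. Then $H(x,y)=\frac{\rho}{1+\rho}\mathrm{sgn}(xy)$ and $\kappa=|\rho|/\sqrt{2\pi(1-\rho^2)}$.

*A spectral zero.* Positivity cannot be dropped from Assumption 2.2. Let $Z_t=U_t-U_{t-1}$, with $U_t$ i.i.d. Gaussian. The bag reveals $\sum_tZ_t=U_N-U_0$. This sum has correlation $1/2$ with $Z_1$ and $Z_N$, and is independent of every other $Z_s$. Hence $\mathbb E\,\mathrm{sgn}(Z_s\sum_tZ_t)$ equals $1/3$ for $s\in\{1,N\}$ and $0$ otherwise. It follows that $\mathcal R(\bar W,P)\ge\frac16(1-2/N)$.

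*Hidden checksums.* LXX restrict the mixing rate, the conditional CDF and the joint densities of pairs of windows. For $r\ge2w+2$, the following process has the same conditional CDF and pair laws as white noise.

**Proposition 5.1.** *For every $r\ge2$ there is a stationary 1-dependent process, with standard normal marginals and joint densities of all orders, such that any $r$ coordinates are independent and*

$$
\mathbb P(W_N^*=1)\ge1-N!\,2^{-N^2}\qquad(N>r).
$$

*Hence $\mathcal R(\widehat W,P)\to1$ for all probability weights with $\widehat W_N=0$.*

## 6 Conclusion

For Markov residuals with transition density bounded above and below, the oracle weights are easy to approximate when the law is known. When it is unknown, uniform weights are asymptotically minimax, and conditionally calibrated weights remain far from the oracle whenever the window is informative. In these models, the case for learning weights must therefore rest on conditional coverage or interval width.

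We have not determined the minimax constant for parametric Gaussian families or a rate in Proposition 4.5. Long-memory residuals also remain open.

## References

- Barber, R. F. and Pananjady, A. (2026). Predictive inference for time series: why is split conformal effective despite temporal dependence? *ALT*. arXiv:2510.02471.
- Barber, R. F. and Tibshirani, R. J. (2025). Unifying different theories of conformal prediction. arXiv:2504.02292.
- Blackwell, D. and Freedman, D. (1964). The tail σ-field of a Markov chain and a theorem of Orey. *Ann. Math. Statist.* 35.
- Bradley, R. C. (2005). Basic properties of strong mixing conditions. *Probab. Surveys* 2.
- Burton, R., Denker, M. and Smorodinsky, M. (1996). Finite state bilaterally deterministic strongly mixing processes. *Israel J. Math.* 95.
- Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. *Ann. Probab.* 38.
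- Greenwood, P. and Wefelmeyer, W. (1995). Efficiency of empirical estimators for Markov chains. *Ann. Statist.* 23.
- Grenander, U. (1954). On the estimation of regression coefficients in the case of an autocorrelated disturbance. *Ann. Math. Statist.* 25.
- Halkiewicz, S. (2026). Rolling-origin conformal prediction under local stationarity and weak dependence. arXiv:2605.08422.
- He, S. and Yang, Y. (2026). Conformal prediction for multi-step forecasting. arXiv:2611.12004.
- Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge.
- Jiang, H., Barber, R. F., Pananjady, A. and Xie, Y. (2026). Leave a window out. arXiv:2605.30292.
- Lee, J., Xu, C. and Xie, Y. (2024). Kernel-based optimally weighted conformal time-series prediction. arXiv:2405.16828.
- Mokkadem, A. (1988). Mixing properties of ARMA processes. *Stochastic Process. Appl.* 29.
- Nair, Y. and Janson, L. (2023). Randomization tests for adaptively collected data. Preprint.
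- Penev, S. (1991). Efficient estimation of the stationary distribution for exponentially ergodic Markov chains. *J. Statist. Plann. Inference* 27.
- Petersen, K. and Schmidt, K. (1997). Symmetric Gibbs measures. *Trans. AMS* 349.
- Pisier, G. (2012). Grothendieck's theorem, past and present. *Bull. AMS* 49.
- Prinster, D., Stanton, S., Liu, A. and Saria, S. (2024). Conformal validity guarantees exist for any data distribution. *ICML*.
- Röllin, A. (2005). Approximation of sums of conditionally independent variables by the translated Poisson distribution. *Bernoulli* 11.
- Tibshirani, R. J., Barber, R. F., Candès, E. and Ramdas, A. (2019). Conformal prediction under covariate shift. *NeurIPS*.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
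- Zhai, P., Cheng, M. and Wu, W. B. (2026). Conformal coverage of time series: validity and inference. arXiv:2609.33868.

## A Proofs

Throughout, $N$ is large. Constants depend only on $(w,\Lambda)$ in the Markov case, and only on the process in the Gaussian case.

### A.1 Preliminaries

Let $\beta(j)$ be the absolute regularity coefficient at lag $j$.

In the Gaussian case, normalize the spectral density to have average one and choose $\sigma^2>0$ below its minimum. Then $Z_t=S_t+\sigma\xi_t$, where the $\xi_t$ are i.i.d. standard normal and $S$ is an independent Gaussian ARMA process. Here $\beta$ refers to the pair $(S,Z)$. It decays geometrically, because stationary ARMA processes with absolutely continuous innovations are geometrically absolutely regular (Mokkadem, 1988). Let $q_t$ be the $\mu$-density of $N(S_t,\sigma^2)$. A Gaussian integral gives $\mathbb E\|q_t\|^2=\sigma^{-2}$.

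A *cut version* of the process partitions $\{1,\dots,N\}$ into intervals and fills them with independent stationary copies. In the Gaussian case, $S$ is cut too. Every cut version, including the original process, has the following properties.

**Decoupling.** If $r$ groups of sites lie in disjoint intervals at mutual distance at least $\tau$, their joint law is within $(r-1)\beta(\tau)$ in total variation of the product of their laws.

**Factorization (Markov case).** The joint density with respect to $\mu^{\otimes N}$ is a product of $N$ factors in $[\Lambda^{-2},\Lambda^2]$, and the $t$-th factor depends only on $z_{t-w},\dots,z_t$. Indeed, $d\mu/d\lambda$ and the transition densities given shorter histories are averages of $k$. Consequently, the conditional density of one or two sites given all others lies in $[c,C]$. Groups of sites more than $w$ apart are independent given all remaining sites.

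*Proof of Lemma 3.1.* In the Markov case, the window chain has a $w$-step density between $\Lambda^{-w}$ and $\Lambda^w$. By Doeblin's argument, its $j$-step densities converge geometrically in supremum norm, uniformly over $\mathcal M$. Hence $\beta(j)+\|g_j-1\|_\infty\le Ce^{-cj}$.

Condition on all sites except the multiples of $w+1$. Factorization gives $\operatorname{Var}\sum_{t\le N}f(Z_t)\ge cN\|f\|^2$ for centered $f$. Since $\Sigma$ is self-adjoint and fixes constants, $\Sigma\ge cI$. Thus $\|H_x\|\le C$. As $M$ is bounded, so is $H_x=M_x-(\Sigma-I)H_x$.

In the Gaussian case, we use Mehler's formula $g_j=\sum_{l\ge0}r_j^l\chi_l\otimes\chi_l$ and the hypercontractive bound $\|\chi_l\|_p\le(p-1)^{l/2}$ for $p\ge2$ (Janson, 1997). The $r_j$ decay geometrically, and $\bar r=\max_{j\ge1}|r_j|<1$. This gives the decay of $\|g_j-1\|$ and the bound $|m_l|\le C\bar r^{\,l}$.

For $l\ge1$, we have $\Sigma\chi_l=(1+2m_l)\chi_l$. The eigenvalue $\sum_{j\in\mathbb Z}r_j^l$ is the $l$-fold convolution of the spectral density at zero, so it is at least $\sigma^2$. Formula (1) follows, and its series converges in $L^p$ when $(p-1)\bar r<1$. ∎

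**Lemma A.1.** *If every $K_x$ is centered, then $\mathbb E\|W^K-\bar W\|_1\le C\|K\|/\sqrt N$.*

*Proof.* Fix $s$. Condition on the other sites, and also on $S$ in the Gaussian case. The conditional density $q$ of $Z_s$ satisfies $\mathbb E\|q\|^2\le C$. By Cauchy–Schwarz and the summability of $\|g_j-1\|$,

$$
\Big(\mathbb E\Big|\sum_{t\ne s}K(Z_s,Z_t)\Big|\Big)^2\le C\int\mathbb E\Big(\sum_{t\ne s}K(x,Z_t)\Big)^2d\mu(x)\le CN\|K\|^2 .\qquad∎
$$

### A.2 Functions of the bag are smooth on average

Call a random bag $B$ *$\eta$-absorbing* if, for every measurable $T$ with $|T|\le1$, the function $y\mapsto\mathbb E\,T(B+\delta_y)$ has $\mu$-variance at most $\eta$. By duality, this is equivalent to

$$
\mathbb E\big|\mathbb E[f(Y)\mid B+\delta_Y]\big|\le\sqrt\eta\,\|f\|\quad\text{for all centered }f,\tag{2}
$$

where $Y\sim\mu$ is independent of $B$.

**Lemma A.2.** *Let $|T|\le1$.*

*(a) Let $\nu$ be a probability measure, and let $B$ be the bag of independent variables whose laws are at least $p_t\nu$. Then $\mathbb E\,T(B+\delta_y)$ has $\nu$-variance at most $\min\{1,1/\sum_tp_t\}$.*

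*(b) Let $B_1,B_2$ be independent, with $B_i$ being $\eta_i$-absorbing. The function $\Psi(y,y')=\mathbb E\,T(B_1+B_2+\delta_y+\delta_{y'})$, once centered in both variables, has norm at most $\sqrt{\pi\eta_1\eta_2/2}$.*

*Proof.* (a) Generate the $t$-th variable from $\nu$ with probability $p_t$, and from the remaining part of its law otherwise. Condition on these choices, and suppose that $m$ variables come from $\nu$. Add one more draw from $\nu$. The projections of $T$ onto the centered functions of each of these $m+1$ draws are orthogonal and have equal norm. Each therefore has variance at most $1/(m+1)$. By convexity, the required variance is at most

$$
\mathbb E\frac1{m+1}=\int_0^1\prod_t(1-p_tx)\,dx\le\min\Big\{1,\frac1{\sum_tp_t}\Big\}.
$$

(b) Take independent $Y_1,Y_2\sim\mu$ and put $L_if=\mathbb E[f(Y_i)\mid B_i+\delta_{Y_i}]$. Let $K=\sum_le_l\otimes f_l$ be a finite sum, with all functions centered and the $f_l$ orthonormal. Let $\zeta_l$ be independent standard normals. Applying (2) first to $B_2$ and then to $B_1$ gives

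$$
\begin{aligned}
|\langle\Psi,K\rangle|&\le\mathbb E\Big|\sum_l(L_1e_l)(L_2f_l)\Big|\le\sqrt{\eta_2}\;\mathbb E\Big(\sum_l(L_1e_l)^2\Big)^{1/2}\\
&=\sqrt{\pi\eta_2/2}\;\mathbb E\Big|L_1\sum_l\zeta_le_l\Big|\le\sqrt{\pi\eta_1\eta_2/2}\,\|K\|.
\end{aligned}
$$

Such $K$ are dense among the doubly centered kernels. ∎

For a function on $\mathbb R^N$, let $R_t$ integrate its $t$-th coordinate against $\mu$. Put $\Delta_t=I-R_t$ and $R_A=\prod_{t\in A}R_t$. From now on, $\eta=1/N$ in the Markov case and $\eta=\log^4N/N$ in the Gaussian case.

**Lemma A.3 (Second differences).** *Consider any cut version, and let $\Gamma$ be a union of two intervals of length at most $\sqrt N$. The bag of the sites outside $\Gamma$ is $C\eta$-absorbing.*

*Moreover, let $u\ne v$ belong to $\Gamma$. If $|f|\le1$ is symmetric in the coordinates $\Gamma^c\cup\{u,v\}$, and $|\phi|\le1$ depends only on the coordinates in $\Gamma$, then*

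$$
|\mathbb E[\phi\cdot\Delta_u\Delta_vf]|\le C\eta .
$$

*Proof.* The complement of $\Gamma$ contains an interval of length at least $N/4$. Split its middle half into intervals $J_1,J_2$. Their lengths and their distances from $\Gamma$ are at least $N/20$.

*Conditioning.* In the Markov case, select the multiples of $w+1$ in $J_1\cup J_2$. In the Gaussian case, select all of $J_1\cup J_2$. Let $B_i$ be the bag of the selected sites in $J_i$. Let $\mathcal G$ be generated by the unselected sites other than $u,v$, and also by $S$ in the Gaussian case.

Given $\mathcal G$, the bags $B_1,B_2$ and the pair $(Z_u,Z_v)$ are independent. Write $q$ for the conditional density of the pair. If $B_i$ is conditionally $\eta_i$-absorbing, Lemma A.2(b) and Cauchy–Schwarz give

$$
|\mathbb E[\phi\cdot\Delta_u\Delta_vf\mid\mathcal G]|\le\min\{4,\;2\sqrt{\eta_1\eta_2}\,\|q\|\}.\tag{3}
$$

By convexity, the bag outside $\Gamma$ is $\mathbb E\eta_1$-absorbing.

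*Markov case.* Factorization and Lemma A.2(a) give $q\le C$ and $\eta_i\le C/N$. This proves both claims.

*Gaussian case.* Put $\delta=(2\log N)^{-1/2}$ and $r=\lceil2\log N\rceil$. The cells $C_j=[j\delta,(j+1)\delta)$, for $-r\le j<r$, cover all but $2/N$ of the mass of $\mu$. For $|j|<r$, let $I_j=C_{j-1}\cup C_j$ and $\nu_j=\mu(\cdot\mid I_j)$.

The normal density varies by a bounded factor on each $I_j$. Hence the cell averages $\psi_j$ of a function $\psi$ satisfy $(\psi_j-\psi_{j-1})^2\le C\operatorname{Var}_{\nu_j}\psi$. Every $I_i$ on the way from $C_0$ to $C_j$ has mass at least $\mu(C_j)$, so Cauchy–Schwarz gives

$$
\mu(C_j)(\psi_j-\psi_0)^2\le Cr\sum_i\mu(I_i)\operatorname{Var}_{\nu_i}\psi .
$$

Sum over $j$, and add the variation within cells and on the tails. For $|\psi|\le1$, we obtain

$$
\operatorname{Var}_\mu\psi\le\frac CN+Cr^2\sum_j\mu(I_j)\operatorname{Var}_{\nu_j}\psi.\tag{4}
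$$

Given $S$, the law of $Z_t$ is at least $p_{jt}\nu_j$, where $p_{jt}=\mu(I_j)\inf_{I_j}q_t\le1$. With $y=j\delta$, the formula for $q_t$ gives

$$
\inf_{I_j}q_t\ge c\,q_t(y)\exp(-\delta|y-S_t|/\sigma^2).
$$

Weighting the law of $S_t$ by $q_t(y)$ gives its conditional law given $Z_t=y$. Under that law, $|y-S_t|$ has mean at most $|y|+1$. Jensen's inequality now yields $\mathbb Ep_{jt}\ge c\mu(I_j)\ge N^{-2}$.

Let $\Pi_j=\sum_{t\in J_i}p_{jt}$. Since $\operatorname{Cov}(p_{js},p_{jt})\le\min\{\mathbb Ep_{jt},\beta(|s-t|)\}$, we have $\operatorname{Var}\Pi_j\le C\log N\cdot\mathbb E\Pi_j$. By Chebyshev's inequality,

$$
\mathbb E\min\{1,1/\Pi_j\}\le\frac{C\log N}{N\mu(I_j)}.
$$

By (4) and Lemma A.2(a), we may take

$$
\eta_i=\frac CN+Cr^2\sum_j\mu(I_j)\min\{1,1/\Pi_j\},
$$

and then $\mathbb E\eta_i\le C\eta$.

Finally, $\|q\|=\|q_u\|\|q_v\|$ has mean at most $\sigma^{-2}$. It depends only on $(S_u,S_v)$, while $\eta_i$ depends only on $S$ over $J_i$. Decoupling bounds the mean of the right side of (3) by $C\eta+C\beta(\lfloor N/20\rfloor)=O(\eta)$. ∎

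### A.3 Proofs of Theorem 4.1 and Corollary 4.2

Choose $\tau=\lceil C\log N\rceil$ so that $\beta(\tau)+\sum_{j>\tau}\|g_j-1\|\le N^{-2}$, and put $\epsilon=\tau^2\eta$. Let $A_t=[t-\tau,t+\tau]$ and $A'_t=[t-2\tau,t+2\tau]$. Call $s$ *interior* if $5\tau<s<N-5\tau$.

For sets of sites $A\subset A'$, telescoping gives

$$
I-R_A=\sum_{u\in A}\Delta_uR_{A\cap(-\infty,u)}.\tag{5}
$$

Telescoping again, from $R_{A\cap(-\infty,u)}$ to $R_{A'\setminus\{u\}}$, gives

$$
I=R_A+\sum_{u\in A}\Delta_uR_{A'\setminus\{u\}}+\text{remainder}.\tag{6}
$$

The remainder has at most $|A||A'|$ terms of the form $\Delta_u\Delta_vR_{A''}$, where $u\ne v$ lie in $A'$ and $A''\subset A'\setminus\{u,v\}$. Lemma A.3 controls these terms in each application below.

Fix a function $T(x;b)$ of a point and a bag, with $|T|\le1$. Put

$$
f_s(z)=T\Big(z_s;\sum_{t\ne s}\delta_{z_t}\Big).
$$

For interior $s$, let $\mathbb E^s$ refer to the cut version in which every site of $A'_s$ is its own interval. Define

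$$
\psi_s(x,y)=\mathbb E^s[\Delta_{s+1}f_s\mid Z_s=x,\;Z_{s+1}=y].
$$

This function is centered in $y$ and bounded by 2. The first part of Lemma A.3 gives $\|\psi_s\|\le C\sqrt\eta$. By symmetry, any other site of $A'_s\setminus\{s\}$ could replace $s+1$ in its definition.

**Step 1: the last position.** We claim that, for interior $s$,

$$
\mathbb Ef_N-\mathbb Ef_s=-\langle M,\psi_s\rangle+O(\epsilon).\tag{7}
$$

Let $\mathbb E_{(a)}$ refer to a single cut between $a$ and $a+1$. Exchanging the two independent pieces gives the exact identity

$$
\mathbb E_{(N-s)}f_N=\mathbb E_{(s)}f_s .
$$

Apply (6) to $f_N$, with $A=A_{N-s}$ and $A'=A'_{N-s}$. By decoupling, the means of $R_Af_N$ under $\mathbb E$ and $\mathbb E_{(N-s)}$ differ by $O(N^{-2})$. Each first-order term depends only on $Z_u$ and the sites outside $A'$. It is centered in $Z_u$, so its mean is $O(N^{-2})$ under either law. The remainder has mean $O(\epsilon)$, by Lemma A.3 with $\Gamma=A'\cup\{N\}$. Hence

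$$
\mathbb Ef_N=\mathbb E_{(N-s)}f_N+O(\epsilon).
$$

Next apply (6) to $f_s$, with $A=A_s\setminus\{s\}$, $A'=A'_s\setminus\{s\}$ and $\Gamma=A'_s$. The means of $R_Af_s$ under $\mathbb E$ and $\mathbb E_{(s)}$ again differ by $O(N^{-2})$. By decoupling, the term indexed by $u$ has mean $\langle g,\psi_s\rangle+O(N^{-2})$, where $g$ is the density of $(Z_s,Z_u)$. For $u<s$, this density is the same under both laws. For $u=s+j$, it is $g_j$ without the cut and $1$ with it. Therefore

$$
\mathbb Ef_s-\mathbb E_{(s)}f_s=\sum_{j=1}^\tau\langle g_j-1,\psi_s\rangle+O(\epsilon).
$$

The last three displays prove (7).

**Step 2: the linear correction.** Let $K$ be bounded, with every $K_x$ centered, and let $\Sigma$ act on its second variable. We claim that, for interior $s,t$ with $|s-t|>5\tau$,

$$
\mathbb E[K(Z_s,Z_t)f_s]=\langle\Sigma K,\psi_s\rangle+O(\epsilon\|K\|_\infty).\tag{8}
$$

Assume $\|K\|_\infty=1$. Apply (6) to $f_s$, with $A=A_t$, $\Gamma=A'_s\cup A'_t$ and $A'=\Gamma\setminus\{s\}$. Multiply by $\phi=K(Z_s,Z_t)$. The remainder contributes $O(\epsilon)$. The term $\phi R_Af_s$ has mean $O(N^{-2})$, because $Z_t$ decouples from the sites outside $A_t$ and $K_x$ is centered.

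The term indexed by $u\in A_t$ involves five groups: $Z_s$, the pair $(Z_t,Z_u)$, and the three pieces outside $\Gamma$. Decoupling them shows that its mean is $\langle K^u,\psi'\rangle+O(N^{-2})$. Here

$$
K^u(x,y)=\mathbb E[K(x,Z_t)\mid Z_u=y],
$$

and $\psi'$ is defined like $\psi_s$, but with the sites of $A'_t$ also isolated. We have used the symmetry of $f_s$ to move the value $y$ from site $u$ to site $s+1$.

Decoupling once more gives

$$
\langle K^u,\psi_s-\psi'\rangle=\mathbb E^s\big[K^u(Z_s,Z_{s+1})\cdot\Delta_{s+1}(I-R_{A'_t})f_s\big]+O(N^{-2}).
$$

By (5) and Lemma A.3, this is $O(\tau\eta)$. Since $\|\sum_{u\in A_t}K^u-\Sigma K\|=O(N^{-2})$, summing over $u$ proves (8).

**Step 3: conclusion.** The difference $W^*_s-W^K_s$ is the same function of $Z_s$ and the remaining bag for every $s$. Let $T$ be its sign. By the definition of the oracle weights, $\mathbb E\sum_sW^*_sf_s=\mathbb Ef_N$. Thus

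$$
\mathbb E\|W^*-W^K\|_1=\frac1N\sum_s\Big(\mathbb Ef_N-\mathbb Ef_s+\frac1N\sum_{t\ne s}\mathbb E[K(Z_s,Z_t)f_s]\Big).
$$

The indices excluded from (7) and (8) form a fraction $O(\tau/N)$. For the rest, the leading terms combine to $\langle\Sigma(K-H),\psi_s\rangle$. Applying Lemma A.1 to $K-H$ as well, we obtain

$$
\mathbb E\|W^*-W^H\|_1\le C\sqrt\eta\,\|K-H\|+C\epsilon(1+\|K\|_\infty).
$$

In the Markov case, take $K=H$. In the Gaussian case, truncate $H$ at $N^{1/4}$ and recenter it. Lemma 3.1 then gives $\|K-H\|\le CN^{-(p-2)/8}$. This proves Theorem 4.1. ∎

*Proof of Corollary 4.2.* Let $K$ be bounded, with every $K_x$ centered. In the sum $\sum_{t\ne s}K(Z_s,Z_t)$, remove the terms with $|t-s|\le\tau$. Replace $Z_s$ by an independent copy using decoupling, and restore the removed terms. This gives

$$
\sqrt N\,\mathbb E\|W^K-\bar W\|_1=\int\mathbb E\Big|N^{-1/2}\sum_tK_x(Z_t)\Big|\,d\mu(x)+O\big(\tau\|K\|_\infty/\sqrt N\big).
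$$

Divide the sum into blocks of length $\lfloor N^{1/4}\rfloor$, separated by gaps of length $\tau$. The gaps contribute vanishing variance, and the blocks decouple at total variation cost at most $1/N$. A sum of independent centered variables bounded by $a$ is within Wasserstein distance $a$ of the normal law with the same variance (Goldstein, 2010). The integral therefore tends to

$$
\sqrt{2/\pi}\int\langle K_x,\Sigma K_x\rangle^{1/2}d\mu(x).
$$

All errors depend only on $\|K\|_\infty$ and the mixing constants.

In the Markov case, take $K=H$. In the Gaussian case, let $K\to H$ in $L^2$ and use Lemma A.1. Theorem 4.1 completes the proof. ∎

### A.4 Proofs of Theorem 4.3 and Proposition 4.4

Corollary 4.2 gives the upper bound in Theorem 4.3. It covers both stated weight vectors, since they differ by $2/N$ in $\ell_1$. The two lower bounds share a reduction.

**Reduction to a Gaussian shift.** Fix $P$ and $\delta>0$. Choose a finite partition $(D_l)$ of $\mathbb R$ and bounded centered functions $b_l$ such that

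$$
K(x,y)=\sum_l\mathbf 1_{D_l}(x)b_l(y)\quad\text{satisfies}\quad\|K-H\|\le\delta .
$$

We will construct laws $P_\theta$ in the model, depending on $N$ and a finite-dimensional parameter $\theta$, with $P_0=P$. Let $\mu_\theta$ and $H_\theta$ be their marginals and kernels. Let $K_\theta$ be $K$ recentered under $\mu_\theta$. For each fixed $\theta$, the laws will satisfy:

1. $\log(dP_\theta/dP)=\theta^\top X-|\theta|^2/2+o_P(1)$, where $X\Rightarrow N(0,I)$ under $P$.
2. $\sqrt N\int b_l\,d\mu_\theta\to a_l^\top\theta$ for some vectors $a_l$.
3. $\limsup_N\|K_\theta-H_\theta\|_{L^2(\mu_\theta\otimes\mu_\theta)}\le\delta$.

Let $\hat\mu$ be the empirical law. Given a weighting rule, define the statistics

$$
\hat t_l=\sqrt N\sum_{i:Z_i\in D_l}\Big(\widehat W_i-\frac1N\Big)+\frac{\hat\mu(D_l)}{\sqrt N}\sum_tb_l(Z_t).
$$

By property 2 and the convergence of $\hat\mu(D_l)$,

$$
\sqrt N\sum_{i:Z_i\in D_l}(\widehat W_i-W_i^{K_\theta})=\hat t_l-\mu(D_l)a_l^\top\theta+o(1)\quad\text{in }L^1(P_\theta).
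$$

Theorem 4.1, Lemma A.1 and property 3 let us replace $W^{K_\theta}$ by the oracle weights of $P_\theta$. Hence

$$
\sqrt N\,\mathcal R(\widehat W,P_\theta)\ge\frac12\,\mathbb E_\theta\sum_l|\hat t_l-\mu(D_l)a_l^\top\theta|-C\delta-o(1),
$$

with $C$ independent of $\theta$.

We now use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Under property 1, every estimator sequence $\hat t$ and every matrix $L$ satisfy

$$
\sup_{\Theta\text{ finite}}\ \liminf_N\ \max_{\theta\in\Theta}\mathbb E_\theta\|\hat t-L\theta\|_1\ge\mathbb E\|L\zeta\|_1,\qquad\zeta\sim N(0,I).
$$

The lower limit of $\sqrt N$ times the minimax risk is therefore at least

$$
\frac1{\sqrt{2\pi}}\sum_l\mu(D_l)|a_l|-C\delta.\tag{9}
$$

**Markov alternatives.** Let $P\in\mathcal U$. Choose a basis of the span of the $b_l$ that is orthonormal for $\langle\cdot,\Sigma\,\cdot\rangle$. Collect it in a vector $e$, and write $b_l=a_l^\top e$. We use Gordin's martingale decomposition:

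$$
G_t=\sum_{j\ge1}\mathbb E[e(Z_{t+j})\mid Z_t,\dots,Z_{t-w+1}],\qquad V_t=e(Z_t)+G_t-G_{t-1}.
$$

The variables $V_t=V(\tilde X_t,Z_t)$ are bounded martingale differences. Their partial sums differ from those of $e(Z_t)$ by a bounded amount, so their covariance is $I$. Define

$$
k_\theta(y\mid x)=k(y\mid x)\big(1+\theta^\top V(x,y)/\sqrt N\big).
$$

For fixed $\theta$ and large $N$, this is a transition density in $\mathcal U$.

Finite-step transition densities are continuous in $k$, and they converge geometrically, uniformly over $\mathcal M$. Thus the stationary window density and $M$ are continuous in $k$ in supremum norm. It follows that $\Sigma_\theta\to\Sigma$ in operator norm on $L^2(\mu)$. Since $\Sigma$ is invertible, $H_\theta\to H$ in $L^2$, which gives property 3.

The likelihood ratio of the initial window tends to one. Expanding $\sum_t\log(1+\theta^\top V_t/\sqrt N)$ and applying the martingale central limit theorem gives property 1, with $X=N^{-1/2}\sum_te(Z_t)$.

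By Le Cam's third lemma, $X\Rightarrow N(\theta,I)$ under $P_\theta$. Its covariance is bounded by uniform mixing, so $\mathbb E_\theta X\to\theta$. This is property 2.

Finally, $|a_l|^2=\langle b_l,\Sigma b_l\rangle$, so (9) tends to $\kappa(P)$ as $\delta\to0$. Taking the supremum over $P\in\mathcal U$ proves Theorem 4.3. ∎

**Gaussian alternatives.** Let $P_\theta$ shift the process by $\theta\sqrt{(1+2m_1)/N}$. By translation invariance, Theorem 4.1 and Lemma A.1 hold with unchanged constants.

For a Gaussian sequence with continuous positive spectral density, the Fisher information for the mean is asymptotic to $N$ divided by the long-run variance (Grenander, 1954). This gives property 1. Differentiating the normal density gives property 2, with $a_l=\sqrt{1+2m_1}\,\langle b_l,\chi_1\rangle$. Property 3 holds because translates of the bounded kernel $K$ converge to $K$ in $L^2(\mu\otimes\mu)$.

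By (1), $\langle H_x,\chi_1\rangle=m_1x/(1+2m_1)$. As $\delta\to0$, (9) therefore tends to $|m_1|/(\pi\sqrt{1+2m_1})$. This proves Proposition 4.4. ∎

### A.5 Proofs of Proposition 4.5 and Theorem 4.6

*Proof of Proposition 4.5.* The stationary window chain is irreducible and aperiodic, so $\beta(\tau)\to0$ (Bradley, 2005, Section 3). Fix $\tau$ and repeat Step 1, using (5) in place of (6). For interior $s$, this bounds $|\mathbb Ef_N-\mathbb Ef_s|$ by $C\beta(\tau)$ plus $O(\tau)$ terms of the form $|\mathbb E\Delta_uf|$. In each term, $|f|\le1$ is symmetric in $\Gamma^c\cup\{u\}$, and the process has at most one cut, located in $\Gamma$. We show that these terms vanish uniformly as $N\to\infty$.

Select the multiples of $w+1$ in $J_1$, as in Lemma A.3, and condition on all unselected sites other than $u$. The selected sites and $Z_u$ are then independent. Each selected site has a positive continuous Lebesgue density. For fixed $a>0$, its law is therefore at least $p_t$ times the uniform law on $[-a,a]$, where $p_t>0$ is a fixed function of its $2w$ neighbors. By the ergodic theorem, $v=\min\{1,1/\sum_tp_t\}$ tends to zero in probability. By stationarity, this is uniform in the location of $J_1$.

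Let $\Psi(y)$ be the conditional mean of $f$ with $z_u=y$. By Lemma A.2(a), its variance under the uniform law on $[-a,a]$ is at most $v$. Let $q$ be the conditional Lebesgue density of $Z_u$, and let $q'$ be the density of $\mu$. Subtracting from $\Psi$ its average over $[-a,a]$ gives

$$
\Big|\int\Psi\,(q-q')\,dy\Big|\le4a^2\sqrt v+2t_a(q)+2t_a(q'),
$$

where $t_a(q)$ is the mass of $q$ on $\{|y|>a\}\cup\{q>a\}$.

The random density $q$ has one of finitely many laws, according to which of its $2w$ neighbors lie in the same piece. Thus $\mathbb E\,t_a(q)+t_a(q')\to0$ uniformly as $a\to\infty$. Take expectations, let $N\to\infty$, and then let $a\to\infty$. This proves the uniform convergence.

Step 3 with $K=0$ now gives $\limsup_N\mathcal R(\bar W,P)\le C\beta(\tau)$. Let $\tau\to\infty$. ∎

*Proof of Theorem 4.6.* In all three cases, $\mathcal R(\bar W,P)\to0$ and the process is ergodic. We may therefore replace $W^*$ by $\bar W$.

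(a) Apply the hypothesis on a fine grid of levels $\gamma$. By monotonicity, the difference between the weighted empirical CDF and $F(\cdot\mid\tilde X_N)$ tends uniformly to zero in probability. For a finite partition of $\mathbb R$ into intervals $D$,

$$
\|\widehat W-\bar W\|_1\ge\sum_D\Big|\sum_{i:Z_i\in D}\widehat W_i-\hat\mu(D)\Big|.
$$

The mean of the right side tends to $\mathbb E\sum_D|F(D\mid\tilde X_1)-\mu(D)|$. Refining the partition and applying monotone convergence proves (a).

(b) With probability tending to one, every index in the support of $\widehat W$ satisfies $|Z_{i-1}-Z_{N-1}|\le h_N$. Since $\mu$ has no atoms, the Glivenko–Cantelli theorem for ergodic sequences shows that the fraction of such indices tends to zero. Hence $\frac12\|\widehat W-\bar W\|_1\to1$ in probability, and so in mean. ∎

### A.6 Proof of Proposition 5.1

We use parity checks at every scale, in the spirit of bilaterally deterministic processes (Burton et al., 1996).

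For each $k>r$ and $t\in\mathbb Z$, choose $(\zeta_{k,t,1},\dots,\zeta_{k,t,k})$ uniformly among the $k$-tuples in $\mathbb F_2^{k^2}$ with sum zero. Make these choices independently. Give the entry $\zeta_{k,t,j}$ to site $t+j$. At site $s$, write the entries $\zeta_{k,s-j,j}$, in a fixed order of $(k,j)$, as the binary digits of $U_s\in[0,1]$. Put $Z_s=\Phi^{-1}(U_s)$, where $\Phi$ is the standard normal CDF. This process is stationary.

Any proper subset of a tuple consists of independent uniform entries. Hence each $U_s$ is uniform, and any $r$ sites are independent. A tuple that meets both negative and positive sites also has an entry at site 0. It follows that $(Z_s)_{s<0}$ and $(Z_s)_{s>0}$ are independent, so the process is 1-dependent.

The digits of $(U_1,\dots,U_N)$ are uniform subject to finitely many parity constraints. This vector therefore has a density proportional to the indicator of those constraints.

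For $N>r$, a permutation $\sigma$ contributes to the oracle weights only if

$$
\sum_{j=1}^N\zeta_{N,\,\sigma(j)-j,\,j}=0 .
$$

Unless $\sigma$ is the identity, $\sigma(j)-j$ is not constant. The displayed entries then contain no complete tuple, so their sum is zero with probability $2^{-N^2}$. By a union bound, only the identity contributes with probability at least $1-N!\,2^{-N^2}$. On that event, $W^*_N=1$. ∎
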